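\documentclass{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\K}{\mathbb K}
\newcommand{\M}{\mathbb M}
\newcommand{\HH}{\mathbb H}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Pair}{Pair}

\begin{document}

\title{Orbits versus random points on symmetric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M=\K/\HH$ be a $d$-dimensional symmetric space, or any other homogeneous space, of a compact connected semisimple Lie group. We ask whether $N$ elements of $\K$ can be chosen so that their orbit, on average over the base point, is better distributed than $N$ independent uniform points. Put $\kappa=1/|\pi_1(\M)|$ if the Euler characteristic of $\M$ is nonzero, and $\kappa=0$ otherwise.
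(1) As $N\to\infty$ and $r\to0$, at any relative speed, every choice produces at least $\kappa-o(1)$ times as many pairs at distance less than $r$ as random points do. No larger constant has this property.
(2) If $\kappa=1$, there is $\eta>0$ such that Haar-random isometries asymptotically minimize the mean square heat kernel error at scale $\epsilon\to0$, leading constant included, as long as $N=o(\epsilon^{-d-\eta})$.
(3) If $\kappa=1$, the least number of isometries that produce an $\upsilon$-approximate $(t^2,2)$-design from every base point has order $t^d\upsilon^{-2}$ for $t^{-\eta/2}\le\upsilon\le1$. Exact designs from every base point need at least order $t^{d+\eta}$ isometries, although a single exact design needs only $O(t^d)$ points.
\end{abstract}

\maketitle

\section{Introduction}

This paper studies how evenly a finite set of isometries can spread a point that is not known in advance. Let $\K$ be a compact connected semisimple Lie group with a bi-invariant metric, and let $\HH$ be a closed subgroup. Give $\M=\K/\HH$ the quotient metric, with distance $\partial$, invariant probability measure $\sigma$ and dimension $d\ge1$. Symmetric spaces of compact type are the motivating case, but the general results below do not use symmetry. The word \emph{isometry} always means an element of the connected group $\K$.

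Chakraborty \cite{Cha} builds $\epsilon$-covers and approximate designs on a symmetric space by applying all words of a given length in $O(d\ln(1/\epsilon))$ Haar-random isometries to a base point. The base point is arbitrary and plays no part in the choice of the isometries. The quality of the orbit is measured by the $\operatorname L^2$-distance between the constant function and the average of the heat kernels centred on the orbit. Well-placed points do far better in this respect than independent uniform points. It is therefore natural to ask:
\begin{quote}
\emph{Can well-chosen isometries do better than random ones, when the base point is left free?}
\end{quote}
On a Lie group they can, since the orbits of a set of left translations are all congruent to one another. We show that on a simply connected space of nonzero Euler characteristic they cannot, until their number exceeds the volumetric bound by a power. These spaces include the even-dimensional spheres, the complex and quaternionic Grassmannians, the Cayley plane, all Hermitian symmetric spaces of compact type, and all complex flag manifolds.

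\medskip

The earlier work closest to ours is the following. The construction of \cite{Cha} extends those of Narayanan \cite{Nar} for groups and of Chakraborty and Narayanan \cite{CN} for spheres. Orbits of arithmetic sets of rotations of $\mathbb S^2$ were studied by Lubotzky, Phillips and Sarnak \cite{LPS}. Their optimality statement concerns the norm of the averaging operator over all frequencies at once, rather than the error at a given scale. Lancien and Majenz \cite{LM} sample small sets of unitaries that approximately randomize every input state, and prove a lower bound by counting dimensions.

For freely placed points, exact designs for the eigenvalues up to $t^2$ exist with $O(t^d)$ points. This is due to Bondarenko, Radchenko and Viazovska \cite{BRV} on spheres and to Gariboldi and Gigante \cite{GG} on compact oriented manifolds. Matching lower bounds come from nonnegative positive definite kernels, as in the method of Delsarte, Goethals and Seidel \cite{DGS} and in Montgomery's lemma (see \cite{BDS}). Applied to each orbit separately, these bounds cannot distinguish orbits from freely placed points. We use the same method on $\K$, and the work lies in finding the kernels. On $\mathbb S^2$ no new kernel is needed. Every irreducible representation of $SO_3$ occurs in $\operatorname L^2(\mathbb S^2)$, so the design bound below reduces in that case to the classical one on $SO_3$.

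Our first theorem also has a Euclidean relative. Davidson \cite{Dav} showed that a motion-invariant random system of lines in the plane, with finite second moments and no parallel lines, has the second-order structure of a mixture of Poisson processes. Kallenberg \cite{Kal} showed that it need not be such a mixture. Here the graphs of the isometries in $\M\times\M$ take the place of the lines, and topology forces them to meet.

\medskip

Our analysis rests on the function $\Phi(g)=\sum_{gq=q}|\det(I-d_qg)|^{-1}$. It measures the proportion of base points $p$ for which $gp$ lands very near $p$. When $\M$ is simply connected with nonzero Euler characteristic, it is also the character of $\operatorname L^2(\M)$, by the classical formula for induced characters (see \cite{AB}). It is therefore positive definite with mean one. The main technical step shows that $\Phi$ is superharmonic for a jump process on $\K$ of some order $\eta>0$. This gives the power savings.

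\subsection{Main results}

Write
\[
\kappa=\kappa(\M):=\begin{cases}1/|\pi_1(\M)|&\text{if the Euler characteristic of $\M$ is nonzero,}\\ 0&\text{otherwise.}\end{cases}
\]
Throughout, $c$ and $C$ are positive constants that depend only on $\K$, $\HH$ and the metric, and $\asymp$ means equality up to such constants. A \emph{weighted set of $N$ isometries} is a probability measure $\mu=\sum_{i=1}^Na_i\delta_{g_i}$ on $\K$.

For $\mathcal S=(g_1,\dots,g_N)\in\K^N$, and $B_r$ a ball of radius $r$ in $\M$, let
\[
\Pair_r(\mathcal S):=\frac1{N(N-1)\,\sigma(B_r)}\int_\M\#\{(i,j):i\ne j,\ \partial(g_ip,g_jp)<r\}\,d\sigma(p).
\]
This is the mean number of edges in the Vietoris--Rips complex of the orbit, divided by the same quantity for independent uniform points.

\begin{theorem}\label{thm:pairs}
For every $\xi>0$ there are $N_0$ and $r_0>0$ such that
\[
\Pair_r(\mathcal S)\ge\kappa-\xi
\]
for all $N\ge N_0$, all $r\le r_0$ and all $\mathcal S\in\K^N$. Conversely, for every $N\ge2$ there is $\mathcal S\in\K^N$ with $\lim_{r\to0}\Pair_r(\mathcal S)\le\kappa$.
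\end{theorem}

The proof is in Section~\ref{ssec:pairs}. Next, let $\operatorname H_p(x,s)$ be the kernel of $e^{s\Delta}$ with respect to $\sigma$. Put
\[
\Err_\epsilon(\mu):=\int_\M\Big\|\sum_ia_i\operatorname H_{g_ip}(\cdot,\epsilon^2)-1\Big\|_{\operatorname L^2}^2d\sigma(p),
\qquad Z_\epsilon:=\|\operatorname H_p(\cdot,\epsilon^2)\|_{\operatorname L^2}^2 .
\]
One has $Z_\epsilon\asymp\epsilon^{-d}$ for $\epsilon\le1$. For $N$ independent Haar isometries with equal weights, the expected value of $\Err_\epsilon$ is exactly $(Z_\epsilon-1)/N$.

\begin{theorem}\label{thm:heat}
There is $\eta>0$, depending only on $\K$, $\HH$ and the metric, such that every weighted set $\mu$ of $N$ isometries satisfies
\begin{equation}\label{eq:main}
\Err_\epsilon(\mu)\ \ge\ \frac{Z_\epsilon-1}N-(1-\kappa)-CN^{-\frac\eta{d+\eta}}\qquad\text{for all }\epsilon>0 .
\end{equation}
The constant $1-\kappa$ cannot be replaced by a smaller one. If $\kappa=1$, then
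\[
\min_\mu\Err_\epsilon(\mu)=(1+o(1))\frac{Z_\epsilon}N\qquad\text{as $\epsilon\to0$ with }N=o(\epsilon^{-d-\eta}).
\]
For $N=2^n$ this asymptotic minimum is attained, in expectation, by the words $s_1^{e_1}\cdots s_n^{e_n}$, $e_i\in\{0,1\}$, in $n$ independent Haar isometries.
\end{theorem}

The proof is in Section~\ref{ssec:heat}. Finally, let $\mathcal E_\lambda$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $\lambda$, and let
\[
e_t(\mu,p):=\sup\Big\{\Big|\sum_ia_if(g_ip)-\int f\,d\sigma\Big|:f\in\mathcal E_{t^2},\ \|f\|_{\operatorname L^2}\le1\Big\}.
\]
In the terminology of \cite{Cha}, extended to allow weights, $e_t(\mu,p)\le\upsilon$ says that the orbit of $p$ is an $\upsilon$-approximate $(t^2,2)$-design. Let $N(t,\upsilon)$ be the least size of a weighted set of isometries for which this holds at every $p\in\M$.

\begin{theorem}\label{thm:design}
Suppose that $\kappa=1$, and let $\eta$ be as in Theorem~\ref{thm:heat}. For $t\ge1$ and $0\le\upsilon\le1$,
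\begin{equation}\label{eq:design}
c\,\min\{t^d\upsilon^{-2},\,t^{d+\eta}\}\ \le\ N(t,\upsilon)\ \le\ C\,t^d\upsilon^{-2}.
\end{equation}
For the following symmetric spaces, with $\K$ the identity component of the isometry group, more is true.
\begin{enumerate}
\item On $\mathbb S^{2n}$, on complex and quaternionic projective spaces and on the Cayley plane, \eqref{eq:main} and \eqref{eq:design} hold with $\eta=1$.
\item On the Grassmannian of $k$-planes in $\mathbb C^m$, $2k\le m$, \eqref{eq:design} holds with $\eta=k$.
\item On $\mathbb S^2$ and $\mathbb S^6$, $N(t,\upsilon)\asymp\min\{t^d\upsilon^{-2},t^{d+1}\}$ for all $0\le\upsilon\le1$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ssec:design}. The lower bound uses only that the root mean square of $e_t(\mu,\cdot)$ is at most $\upsilon$, and the upper bound is attained with equal weights. Some hypothesis on $\M$ is needed, since on a Lie group $N(t,0)\le Ct^d$ by \cite{GG}.

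\section{Preliminaries}

All integrals over compact groups are taken with respect to Haar probability measure. For an irreducible representation $\pi$ of $\K$, let $d_\pi$, $\chi_\pi$ and $\lambda_\pi$ be its dimension, character and Casimir eigenvalue. Let $m_\pi=m_{\bar\pi}$ be the dimension of its space of $\HH$-fixed vectors. Then $\pi$ occurs $m_\pi$ times in $\operatorname L^2(\M)$, and $-\Delta$ acts on it by $\lambda_\pi$. Weyl's law gives
\begin{equation}\label{eq:weyl}
\sum_{\lambda_\pi\le t^2}m_\pi d_\pi\asymp t^d\qquad(t\ge1).
\end{equation}
Convolution with a central measure multiplies each $\chi_\pi$ by a scalar, which we call its \emph{multiplier}. For a weighted set $\mu$, put $\hat\mu(\pi)=\sum_ia_i\pi(g_i)$. Then
\begin{equation}\label{eq:pd}
\sum_{i,j}a_ia_j\chi_\pi(g_i^{-1}g_j)=\|\hat\mu(\pi)\|_{\rm HS}^2\ge0 ,
\end{equation}
and the value is $1$ for the trivial representation.

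\subsection{Roots and fixed points}

Fix a maximal torus $\T$ of dimension $l$, with Weyl group $W$ and positive roots $\Sigma^+$. For $x\in\T$ put
\[
D_\alpha(x):=|1-e^\alpha(x)|,\qquad V(x):=\prod_{\alpha\in\Sigma^+}D_\alpha(x)^2 .
\]
Weyl's integration formula reads $\int_\K\varphi=|W|^{-1}\int_\T\varphi V$ for class functions $\varphi$. Call $g\in\K$ \emph{generic} if its powers are dense in a maximal torus. Almost every element is generic.

By the theorem of Hopf and Samelson \cite{HS}, $\kappa>0$ if and only if $\HH$ contains a maximal torus of $\K$. In that case we take $\T$ inside the identity component $\HH_0$. Since $\pi_1(\T)\to\pi_1(\K)$ is onto, $\K/\HH_0$ is the universal cover of $\M$, and $\kappa=1/|\HH/\HH_0|$. Let $W_0$ be the Weyl group of $\HH_0$. Let $P\subseteq\Sigma^+$ be the nonempty set of positive roots that are not roots of $\HH_0$, and put
\[
\omega(x):=\prod_{\alpha\in P}D_\alpha(x)^{-2},\qquad\delta(x):=\min_{\alpha\in P}D_\alpha(x).
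\]

\begin{definition}
Let $\M^\T$ be the set of points of $\M$ fixed by $\T$. The \emph{fixed point density} is the class function $\Phi:\K\to[0,\infty]$ given on $\T$ by
\[
\Phi(x):=\sum_{q\in\M^\T}|\det(I-d_qx)|^{-1}.
\]
\end{definition}

If $\kappa=0$, then $\M^\T$ is empty and $\Phi=0$. The other case is classical.

\begin{lemma}\label{lem:phi}
If $\kappa>0$, then $\M^\T$ is finite and $\Phi(x)=\frac\kappa{|W_0|}\sum_{w\in W}\omega(wx)$ on $\T$. In particular $\Phi$ is continuous with values in $[0,\infty]$. For every continuous class function $\varphi$,
\[
\int_\K\varphi\,\Phi=\kappa\int_{\HH_0}\varphi .
\]
Hence $\int_\K\Phi=\kappa$. If $\kappa=1$, then $\Phi=\sum_\pi m_\pi\chi_\pi$ as a distribution.
\end{lemma}

\begin{proof}
A coset $g\HH_0$ is fixed by $\T$ exactly when $g^{-1}\T g\subseteq\HH_0$. Maximal tori of $\HH_0$ are conjugate, so the fixed points in $\K/\HH_0$ are the points $w\HH_0$ with $w\in W/W_0$. At such a point $|\det(I-dx)|=1/\omega(w^{-1}x)$. As $\T$ is connected, each point of $\M^\T$ has $1/\kappa$ preimages and all of them are fixed. This gives the first formula. Since $\omega V$ is the Weyl density of $\HH_0$, we obtain
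\[
\int_\K\varphi\,\Phi=\frac\kappa{|W_0|}\int_\T\varphi\,\omega V=\kappa\int_{\HH_0}\varphi .
\]
Taking $\varphi=\bar\chi_\pi$ gives the remaining assertions.
\end{proof}

\subsection{Two kernels on $\K$}

Let $h_s=\sum_\pi d_\pi e^{-s\lambda_\pi}\chi_\pi$ be the heat kernel of $\K$, and let $|z|$ be the distance from $z$ to the identity $e$. The Ricci curvature of $\K$ is nonnegative, so the Li--Yau bounds \cite{LY} give
\begin{equation}\label{eq:LY}
c\,s^{-\frac{\dim\K}2}e^{-|z|^2/(3s)}\le h_s(z)\le C\,s^{-\frac{\dim\K}2}e^{-|z|^2/(5s)}\qquad(0<s\le2).
\end{equation}
Averaging over conjugacy classes, put
\[
Q_s(x,y):=\int_\K h_s(x^{-1}gyg^{-1})\,dg=\sum_\pi e^{-s\lambda_\pi}\overline{\chi_\pi(x)}\chi_\pi(y).
\]
We write $|x-y|$ for the flat distance in $\T$.

\begin{lemma}\label{lem:Q}
Let $x,y\in\T$ with $x$ generic, and let $u=\min_{w\in W}|wx-y|$. For $0<r\le1$,
\[
Q_{r^2}(x,y)\le Cr^{-l}e^{-cu^2/r^2}\prod_{\alpha\in\Sigma^+}(r+D_\alpha(y))^{-2}.
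\]
\end{lemma}

\begin{proof}
A shortest geodesic from $x$ to the conjugacy class of $y$ meets that class orthogonally. The inner product of its velocity with a Killing field is constant, so it is also orthogonal to the class of $x$. Since $x$ is regular, the geodesic lies in $\T$, and it ends in $Wy$. Thus $|x^{-1}gyg^{-1}|\ge u$ for all $g$.

By \eqref{eq:LY}, $h_{r^2}(z)\le Ce^{-c|z|^2/r^2}h_{2r^2}(z')$ whenever $|z'|\le|z|+r$. Therefore
\[
Q_{r^2}(x,y)\le Ce^{-cu^2/r^2}Q_{2r^2}(x,y')\qquad\text{if }|y'-y|\le r .
\]
Multiply by $V(y')$ and integrate over this ball. On the right, $\int_\T Q_{2r^2}(x,\cdot)V=|W|$. On the left, for small $c$ we have $D_\alpha(y')\ge cr$ for all $\alpha$ on at least half of the ball. At those points $r+D_\alpha(y)\le CD_\alpha(y')$. So the integral of $V$ over the ball is at least $cr^l\prod_\alpha(r+D_\alpha(y))^2$, and the lemma follows.
\end{proof}

The second kernel is a standard one of Jackson type.

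\begin{lemma}\label{lem:jackson}
For $t\ge1$ there is a central probability density $J_t$ on $\K$ whose multipliers $\hat J_t(\pi)$ lie in $[0,1]$, vanish for $\lambda_\pi>t^2$, and are at least $\frac14$ for $\lambda_\pi\le ct^2$.
\end{lemma}

\begin{proof}
Let $\psi$ be the character of a faithful real representation, and let $\vartheta(g)=\arccos(\psi(g)/\psi(e))$. Then $\vartheta(g)\asymp|g|$. Fix an integer $a$ with $2a>\dim\K+2$, and let $J$ be the probability density proportional to $(\sin(j\vartheta/2)/\sin(\vartheta/2))^{2a}$. It is a polynomial of degree $a(j-1)$ in $\psi$. So it involves only representations with $\lambda_\pi\le C(j-1)^2$, and this is at most $t^2$ for a suitable integer $j\asymp t$.

Before normalization, the density is at most $C\min(j,1/|g|)^{2a}$ everywhere, and at least $cj^{2a}$ for $|g|\le c/j$. Hence $\int|g|^2J\le C/j^2$. The multipliers of $J$ are real, because $J(g^{-1})=J(g)$. They are at least $1-C\lambda_\pi/j^2$, because $\operatorname{Re}\chi_\pi(g)\ge d_\pi(1-\lambda_\pi|g|^2/2)$. Take $J_t=J*J$.
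\end{proof}

\section{Smoothing of the fixed point density}

Smoothing can increase $\Phi$ at a given point. The next lemma shows that each term of $\Phi$ increases little at small scales and decays at large scales. Mixing the scales with a heavy enough tail will then make the decay dominate.

\begin{lemma}\label{lem:profile}
Suppose that $\kappa=1$. There is $A>1$ such that, with $\Theta(u):=\min\{1+Au,\,Au^{-2}\}$,
\[
(\Phi*h_{r^2})(x)\le\frac1{|W_0|}\sum_{w\in W}\omega(wx)\,\Theta\Big(\frac r{\delta(wx)}\Big)
\]
for all generic $x\in\T$ and all $0<r\le1$.
\end{lemma}

\begin{proof}
Let $\nu$ be the measure $Q_{r^2}(x,y)V(y)\,dy$ on $\T$. By Lemma~\ref{lem:phi},
\[
(\Phi*h_{r^2})(x)=\frac1{|W_0|}\int_\T\omega\,d\nu .
\]
The measure $\nu$ is $W$-invariant and has mass $|W|$. The points of $Wx$ are distinct, so each of their Voronoi cells has $\nu$-measure exactly $1$. Fix $z\in Wx$ and let $U$ be its cell. It suffices to show that $\int_U\omega\,d\nu\le\omega(z)\Theta(r/\delta(z))$.

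We have $\omega V=\prod_{\alpha\in\Sigma^+\setminus P}D_\alpha^2$ and $r+D_\alpha(z)\le(r+D_\alpha(y))(1+C|y-z|/r)$. By Lemma~\ref{lem:Q}, the density of $\omega\,d\nu$ on $U$ is therefore at most
\begin{equation}\label{eq:dens}
Cr^{-l}e^{-c|y-z|^2/r^2}\prod_{\alpha\in P}(r+D_\alpha(z))^{-2}.
\end{equation}
The product is at most $\omega(z)\min\{1,\delta(z)^2/r^2\}$. Integrating gives
\[
\int_U\omega\,d\nu\le C\omega(z)\,\delta(z)^2/r^2 .
\]
For the other bound, each $D_\alpha$ is Lipschitz, so
\[
\frac{\omega(z)}{\omega(y)}=\prod_{\alpha\in P}\frac{D_\alpha(y)^2}{D_\alpha(z)^2}\ge1-\frac{C|y-z|}{\delta(z)} .
\]
Using $\nu(U)=1$ and then \eqref{eq:dens}, we get
\[
\int_U\omega\,d\nu-\omega(z)\le\frac C{\delta(z)}\int_U|y-z|\,\omega(y)\,d\nu(y)\le C\omega(z)\frac r{\delta(z)} .\qedhere
\]
\end{proof}

Recall that a function
\[
b(\lambda)=b(0)+\int_0^\infty(1-e^{-u\lambda})\,d\Lambda(u),
\]
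with $b(0)\ge0$ and $\Lambda$ a positive measure that integrates $\min(1,u)$, is a \emph{Bernstein function}. For such $b$ and each $\tau>0$, the function $e^{-\tau b}$ is the Laplace transform of a finite positive measure on $[0,\infty)$ \cite[Chapters 3 and 5]{SSV}. Thus the numbers $e^{-\tau b(\lambda_\pi)}$ are the multipliers of a mixture of heat kernels, which is a positive central measure.

\begin{proposition}\label{prop:super}
Suppose that $\kappa=1$. There are $\eta>0$ and a Bernstein function $b(\lambda)\asymp(1+\lambda)^{\eta/2}$ such that the distribution $\sum_\pi m_\pi b(\lambda_\pi)\chi_\pi$ is nonnegative.
\end{proposition}

\begin{proof}
Let $u_0=\sqrt{2A}$. We have $1-\Theta(u)\ge-Au$ always, and $1-\Theta(u)\ge\frac12$ for $u\ge u_0$. Hence, for $0<\eta<1$,
\[
\int_0^\infty(1-\Theta(u))\frac{du}{u^{1+\eta}}\ge u_0^{-\eta}\Big(\frac1{2\eta}-\frac{Au_0}{1-\eta}\Big).
\]
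Fix $\eta$ so small that this is positive. The integrand is negative on $(0,\sqrt A)$ and nonnegative afterwards. So its integral over every half-line $(a,\infty)$ is nonnegative too.

For $0<a<1$ define
\[
G_a:=a^{-\eta}\Phi-\eta\int_a^1\Phi*h_{r^2}\,\frac{dr}{r^{1+\eta}} .
\]
Since $a^{-\eta}=\eta\int_a^\infty r^{-1-\eta}dr$ and $\Theta\ge0$, Lemma~\ref{lem:profile} gives, for generic $x\in\T$,
\[
G_a(x)\ge\frac\eta{|W_0|}\sum_{w\in W}\omega(wx)\int_a^\infty\Big(1-\Theta\Big(\frac r{\delta(wx)}\Big)\Big)\frac{dr}{r^{1+\eta}}\ge0 .
\]
The coefficient of $\chi_\pi$ in $G_a$ is
\[
m_\pi\Big(1+\eta\int_a^1(1-e^{-r^2\lambda_\pi})\frac{dr}{r^{1+\eta}}\Big).
\]
As $a\to0$, it increases to $m_\pi b(\lambda_\pi)$, where
\[
b(\lambda):=1+\eta\int_0^1(1-e^{-r^2\lambda})\frac{dr}{r^{1+\eta}} .
\]
This is a Bernstein function, and $b(\lambda)\asymp(1+\lambda)^{\eta/2}$. The coefficients grow at most polynomially, so $G_a$ converges to $\sum_\pi m_\pi b(\lambda_\pi)\chi_\pi$ as a distribution.
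\end{proof}

For some symmetric spaces an identity replaces these estimates and gives an explicit exponent. Let $\rho$ be half the sum of the positive roots. We use the following cases of the Cartan--Helgason theorem \cite[Chapter V]{Hel}, in which all multiplicities $m_\pi$ are $0$ or $1$.
\begin{itemize}
\item For the spaces in Theorem~\ref{thm:design}(1), the highest weights in $\operatorname L^2(\M)$ are $j\beta_1$, $j\ge0$, where $\beta_1$ is a dominant root. It is the highest root for complex projective spaces, and the highest short root in the other cases. Here we put $k=1$.
\item For the Grassmannian in Theorem~\ref{thm:design}(2), they are $\sum_{i\le k}j_i\beta_i$ with $j_1\ge\dots\ge j_k\ge0$, where $\beta_i=e_i-e_{m+1-i}$.
\end{itemize}

\begin{proposition}\label{prop:explicit}
In these cases, let $n_i=\langle\rho,\beta_i^\vee\rangle$. Put $b_\pi=\prod_{i=1}^k(2j_i+n_i)$ when $\pi$ has highest weight $\sum_ij_i\beta_i$. Then the distribution $\sum_\pi m_\pi b_\pi\chi_\pi$ is nonnegative. For the spaces in Theorem~\ref{thm:design}(1), Proposition~\ref{prop:super} therefore holds with $\eta=1$.
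\end{proposition}

\begin{proof}
For $j\in\mathbb Z^k$ write $j\beta=\sum_ij_i\beta_i$. Define $\chi_{j\beta}$ by Weyl's character formula, whether or not $j\beta$ is dominant. Consider
\[
G:=\sum_{j\in\mathbb Z^k}\ \prod_i(2j_i+n_i)\ \chi_{j\beta}.
\]

\emph{Step 1: $G$ is a positive multiple of $\sum m_\pi b_\pi\chi_\pi$.} Suppose that $k=1$. The substitution $j\mapsto-n_1-j$ reflects $j\beta+\rho$ in $\beta_1$, so it changes the signs of both factors. If $-n_1<j<0$, then $|j\beta+\rho|<|\rho|$, so this weight is singular and $\chi_{j\beta}=0$. The multiple is thus $2$.

For the Grassmannian, $j\beta+\rho$ has the coordinates $\pm\ell_i$, where $\ell_i=j_i+n_i/2$, together with the middle $m-2k$ coordinates of $\rho$. The summand is invariant under signed permutations of the $\ell_i$. It vanishes unless the $|\ell_i|$ are distinct and at least $(m-2k+1)/2$. The multiple is thus $2^kk!$.

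\emph{Step 2: a formula for $G$.} Let $\varphi\ge0$ be a smooth class function. Let $\Pi$ be the product of $1-e^\alpha$ over the positive roots other than the $\beta_i$, and put $c_j=\int_\T\varphi\,\Pi\,e^{j\beta}$. Weyl's formulas give
\[
\int_\K\varphi\,\chi_{j\beta}=\int_\T\varphi\,\Pi\,e^{j\beta}\prod_i(1-e^{\beta_i}).
\]
The right side is a mixed first difference of the rapidly decreasing array $(c_j)$. Summing by parts in each variable, we find
\[
\langle G,\varphi\rangle=2^k\sum_{j\in\mathbb Z^k}c_j=2^k\int_{\T'}\varphi\,\Pi,\qquad\text{where }\T':=\bigcap_i\ker e^{\beta_i}.
\]

\emph{Step 3: positivity.} Write $\Pi=\Pi_0\Pi_1$, where $\Pi_0$ collects the roots orthogonal to every $\beta_i$. We claim that the involution $\theta=-s_{\beta_1}\cdots s_{\beta_k}$ permutes the roots in $\Pi_1$ without fixed points.

For $k=1$, these are the roots $\alpha\ne\beta_1$ with $\langle\alpha,\beta_1\rangle>0$. The map $\theta$ preserves this inner product and fixes only multiples of $\beta_1$. For the Grassmannian, $\theta(e_a-e_b)=e_{b'}-e_{a'}$, where $a'=a$ for the middle $m-2k$ indices and $a'=m+1-a$ otherwise. If $a<b$ are not both middle indices, then $b'<a'$, and the root is fixed only if it is some $\beta_i$. This proves the claim.

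On $\T'$ we have $e^{\theta\alpha}=e^{-\alpha}$. So there $\Pi_1$ equals the product of the $D_\alpha$ over its roots. This function is nonnegative. It is also invariant under the Weyl group $W'$ of the roots orthogonal to every $\beta_i$, and $W'$ preserves $\T'$ and $\varphi$. By Weyl's denominator formula, the average of $\Pi_0$ over $W'$ is $|\Pi_0|^2/|W'|$. Hence $\langle G,\varphi\rangle\ge0$.

Finally, for $k=1$ we have $\lambda_\pi=|\beta_1|^2j(j+n_1)$. So $b_\pi$ is the value at $\lambda_\pi$ of the Bernstein function $(4\lambda/|\beta_1|^2+n_1^2)^{1/2}$.
\end{proof}

\begin{corollary}\label{cor:minorant}
Suppose that $\kappa>0$, and let $\eta$ be an exponent for which Proposition~\ref{prop:super} holds on $\K/\HH_0$. For each $0<\tau\le1$ there is a smooth function $\Psi_\tau=\sum_\pi\psi_\pi\chi_\pi$, with all $\psi_\pi\ge0$, such that
\[
\Psi_\tau\le\Phi,\qquad\int_\K\Psi_\tau\ge\kappa-C\tau,\qquad\Psi_\tau(e)\le C\tau^{-d/\eta}.
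\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:phi}, $\Phi$ is $\kappa$ times the fixed point density of $\K/\HH_0$. We may therefore assume that $\kappa=1$. Put $\psi_\pi=m_\pi e^{-\tau b(\lambda_\pi)}$. The mean of $\Psi_\tau$ is $e^{-\tau b(0)}$, and the bound at $e$ follows from \eqref{eq:weyl}. Moreover,
\[
\Phi-\Psi_\tau=\int_0^\tau\sum_\pi m_\pi b(\lambda_\pi)e^{-ub(\lambda_\pi)}\chi_\pi\ du .
\]
The integrand is the convolution of the distribution in Proposition~\ref{prop:super} with a positive measure, so it is nonnegative. Thus $\Psi_\tau\le\Phi$ almost everywhere, and then everywhere by continuity.
\end{proof}

\section{Distribution of orbits}

\subsection{Close pairs}\label{ssec:pairs}

Consider the class function
\[
k_r(g):=\frac{\sigma\{p:\partial(p,gp)<r\}}{\sigma(B_r)} .
\]
Then $\Pair_r(\mathcal S)$ is the average of $k_r(g_i^{-1}g_j)$ over $i\ne j$.

\begin{lemma}\label{lem:limit}
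If $x_n\to x$ in $\T$ and $r_n\to0$, then $\liminf k_{r_n}(x_n)\ge\Phi(x)$. If $g$ is generic, then $k_r(g)\to\Phi(g)$ as $r\to0$.
\end{lemma}

\begin{proof}
Let $q\in\M^\T$ and $p_n=\exp_q(r_nv)$. Then $x_np_n=\exp_q(r_n\,d_qx_n\,v)$, so
\[
\partial(p_n,x_np_n)/r_n\to|(I-d_qx)v| .
\]
The set $\{v:|(I-d_qx)v|<1\}$ has $|\det(I-d_qx)|^{-1}$ times the volume of the unit ball, this ratio being infinite when the determinant vanishes. Apply Fatou's lemma on $|v|\le L$ around each $q$, and let $L\to\infty$. This proves the first assertion.

A generic $x\in\T$ has fixed point set $\M^\T$, and $I-d_qx$ is invertible at each fixed point. For small $r$, the set $\{p:\partial(p,xp)<r\}$ therefore lies within distance $O_x(r)$ of $\M^\T$, and it is empty if $\M^\T$ is. Dominated convergence gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
The lower bound is trivial unless $\kappa>\xi$. In that case, fix $\tau$ with $\int\Psi_\tau\ge\kappa-\xi/3$. There is $r_0>0$ such that $k_r\ge\Psi_\tau-\xi/3$ on $\K$ for all $r\le r_0$. Otherwise compactness of $\T$ would give a sequence contradicting Lemma~\ref{lem:limit}, since $\Psi_\tau$ is continuous and at most $\Phi$. By \eqref{eq:pd},
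\[
\sum_{i\ne j}\Psi_\tau(g_i^{-1}g_j)\ge N^2\int_\K\Psi_\tau-N\Psi_\tau(e).
\]
Therefore $\Pair_r(\mathcal S)\ge\kappa-2\xi/3-\Psi_\tau(e)/(N-1)$, which is at least $\kappa-\xi$ for large $N$.

For the converse, take $g_1,\dots,g_N$ independent and Haar distributed. Almost surely all $g_i^{-1}g_j$ with $i\ne j$ are generic, and each $\Phi(g_i^{-1}g_j)$ has expectation $\kappa$. So there is a tuple with generic quotients such that
\begin{equation}\label{eq:tuple}
\sum_{i\ne j}\Phi(g_i^{-1}g_j)\le\kappa N(N-1).
\end{equation}
For this tuple, Lemma~\ref{lem:limit} gives $\lim_{r\to0}\Pair_r(\mathcal S)\le\kappa$.
\end{proof}

\subsection{Bound on the heat kernel error}\label{ssec:heat}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Let $s=2\epsilon^2$, and define
\[
F_s(g):=\int_\M\operatorname H_p(gp,s)\,d\sigma(p)=\sum_\pi m_\pi e^{-s\lambda_\pi}\chi_\pi(g)=\int_\HH Q_s(g,y)\,dy .
\]
Then $F_s\ge0$, $\int F_s=1$ and $F_s(e)=Z_\epsilon$. The semigroup property gives
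\begin{equation}\label{eq:energy}
\Err_\epsilon(\mu)+1=\sum_{i,j}a_ia_jF_s(g_i^{-1}g_j).
\end{equation}
If $\kappa=0$, keep the diagonal terms and use $\sum a_i^2\ge1/N$. This proves \eqref{eq:main} for any $\eta$.

Let $\kappa>0$. By Lemma~\ref{lem:phi}, the component $\HH_0$ contributes $\Phi*h_s$ to the integral over $\HH$. Hence $F_s\ge\Psi$, where $\Psi:=\Psi_\tau*h_s$. The function $\Psi$ has nonnegative coefficients and the same mean as $\Psi_\tau$, and $\Psi(e)\le\Psi_\tau(e)$. In \eqref{eq:energy}, write $F_s=(F_s-\Psi)+\Psi$. Keep only the diagonal for the first part, and apply \eqref{eq:pd} to the second. This gives
\[
\Err_\epsilon(\mu)+1\ \ge\ \frac{Z_\epsilon-\Psi(e)}N+\int_\K\Psi\ \ge\ \frac{Z_\epsilon}N+\kappa-\frac{C\tau^{-d/\eta}}N-C\tau .
\]
The choice $\tau=N^{-\eta/(d+\eta)}$ proves \eqref{eq:main}.

We turn to the sharpness of $1-\kappa$. If a generic element lies in $\HH$, then so does the maximal torus it generates. In that case $\kappa>0$ and the element lies in $\HH_0$. So the conjugacy class of a generic $g$ has positive distance from $\HH\setminus\HH_0$, and from all of $\HH$ when $\kappa=0$. Moreover, $\Phi$ is integrable, and it is finite and continuous at $g$. By \eqref{eq:LY}, it follows that $F_s(g)\to\Phi(g)$ as $s\to0$. For the tuple in \eqref{eq:tuple}, with equal weights, \eqref{eq:energy} now gives
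\[
\lim_{\epsilon\to0}\Big(\Err_\epsilon(\mu)-\frac{Z_\epsilon-1}N\Big)\le-(1-\kappa)\Big(1-\frac1N\Big).
\]
Letting $N\to\infty$ shows that $1-\kappa$ cannot be lowered.

Finally, suppose that the weights are equal and that each $g_i^{-1}g_j$ with $i\ne j$ is Haar distributed. Then \eqref{eq:energy} shows that $\Err_\epsilon(\mu)$ has expectation $(Z_\epsilon-1)/N$. This applies to independent isometries. It also applies to the words $s_1^{e_1}\cdots s_n^{e_n}$, which go back to Erd\H os and R\'enyi \cite{ER}, because some letter occurs exactly once in the quotient of two distinct such words. If $\kappa=1$, the ratio of the error term in \eqref{eq:main} to $Z_\epsilon/N$ is at most $C(N\epsilon^{d+\eta})^{d/(d+\eta)}$. This proves the last two assertions.
\end{proof}

\subsection{Designs from every base point}\label{ssec:design}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Lower bound.} We claim that in each case, with the stated $\eta$, there are numbers $b_\pi>0$, defined when $m_\pi>0$, such that $G:=\sum_\pi m_\pi b_\pi\chi_\pi$ is nonnegative and
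\begin{equation}\label{eq:b}
b_\pi\le C(1+\lambda_\pi)^{\eta/2},\qquad\sum_{\lambda_\pi\le t^2}m_\pi b_\pi d_\pi\ge ct^{d+\eta}\quad(t>0).
\end{equation}
In general, and in case (1), this follows from Propositions~\ref{prop:super} and~\ref{prop:explicit} and from \eqref{eq:weyl}. In case (2), use Proposition~\ref{prop:explicit}. The first inequality is then clear. For the second, let $t$ be large and keep only those $j$ for which $j_k$ and all $j_i-j_{i+1}$ lie in $[c't,2c't]$, with $c'$ small. There are $\asymp t^k$ of them. Each has $b_\pi\asymp t^k$, and $d_\pi\asymp t^{d-k}$ by Weyl's dimension formula, since $\binom m2-\binom{m-2k}2=d-k$. For bounded $t$ the trivial representation suffices.

With $J_t$ from Lemma~\ref{lem:jackson}, the function
\[
F:=G*J_t=\sum_{\lambda_\pi\le t^2}m_\pi b_\pi\hat J_t(\pi)\chi_\pi
\]
is nonnegative, and $F(e)\ge ct^{d+\eta}$. Let $\mathcal E^\star$ be the mean-zero part of $\mathcal E_{t^2}$, with orthonormal basis $(f_n)$. Then $e_t(\mu,p)^2=\sum_n|\sum_ia_if_n(g_ip)|^2$, so
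\[
\int_\M e_t(\mu,p)^2\,d\sigma(p)=\sum_{0<\lambda_\pi\le t^2}m_\pi\|\hat\mu(\pi)\|_{\rm HS}^2 .
\]
Bound $\sum a_ia_jF(g_i^{-1}g_j)$ from below by its diagonal, and from above by \eqref{eq:pd} and \eqref{eq:b}. The result is
\begin{equation}\label{eq:LP}
\frac{c\,t^{d+\eta}}N\le1+t^\eta\int_\M e_t(\mu,p)^2\,d\sigma(p).
\end{equation}
This gives the lower bound in \eqref{eq:design}. In case (1), inequality \eqref{eq:main} also holds with $\eta=1$, since its proof applies to any exponent allowed in Corollary~\ref{cor:minorant}.

\emph{Upper bound.} We use Talagrand's inequality in the following form \cite{Mas}. Let $X_1,\dots,X_N$ be independent copies of a mean-zero vector $X$ in a Euclidean space, with $\|X\|\le B$ and $\mathbb E\langle X,f\rangle^2\le\|f\|^2$ for all $f$. Then, with probability at least $1-e^{-x}$,
\[
\Big\|\sum_iX_i\Big\|\le C\Big(\mathbb E\Big\|\sum_iX_i\Big\|+\sqrt{Nx}+Bx\Big).
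\]
Take $g_1,\dots,g_N$ independent and Haar distributed, with equal weights. Fix $p$, and let $X_i$ be the vector in the real space $\mathcal E^\star$ that represents evaluation at $g_ip$. By homogeneity $\|X_i\|^2=\dim\mathcal E^\star\le Ct^d$, and so $\mathbb E\|\sum X_i\|\le C\sqrt{Nt^d}$. With probability at least $1-e^{-x}$, we therefore have
\[
e_t(\mu,p)\le C\big(\sqrt{t^d/N}+\sqrt{x/N}+xt^{d/2}/N\big).
\]
With $x=C+d\ln t$, some choice of the $g_i$ satisfies this at every point of a $\frac1{2t}$-net of size at most $Ct^d$.

For $f\in\mathcal E^\star$, the function $p\mapsto\sum_if(g_ip)$ lies in $\mathcal E^\star$. Geodesics of $\M$ are orbits of one-parameter subgroups, so along a unit speed geodesic this function is an exponential sum with frequencies at most $t$. By Bernstein's inequality, its supremum is at most twice its maximum on the net. Hence $\sup_pe_t(\mu,p)\le\upsilon$ once $N\ge Ct^d\upsilon^{-2}$.

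\emph{Part (3).} It remains to show that $N(t,0)\le Ct^{d+1}$ for $d=2$ and $d=6$. We exhibit rotations $R_u$, quadratic in $u\in\mathbb S^{d+1}$, and a law for $u$ such that $R_up$ is uniform for every $p$. This suffices. Indeed, the functions $u\mapsto f(R_up)$ with $f\in\mathcal E_{t^2}$ are polynomials of degree at most $Ct$ on $\mathbb S^{d+1}$. They span a space of dimension at most $Ct^{d+1}$. By Carath\'eodory's theorem, some probability measure with at most $Ct^{d+1}$ atoms integrates them as the law of $u$ does.

For $d=2$, use the covering $\mathbb S^3\to SO_3$ and the uniform law. For $d=6$, let $\times$ be the $G_2$-invariant cross product on $\mathbb R^7$. For $u=(\cos\phi,\,a\sin\phi)$ with $a\in\mathbb S^6$, put
\[
R_up=\langle p,a\rangle a+\cos2\phi\,(p-\langle p,a\rangle a)+\sin2\phi\ a\times p .
\]
This is a rotation, and it is quadratic in $u$. Take $a$ uniform. Independently, take $\phi\in[0,\pi/2]$ such that $\sin^2\phi$ has law $\operatorname{Beta}(\frac72,\frac52)$. The variable $1-\langle p,a\rangle^2$ has law $\operatorname{Beta}(3,\frac12)$. Comparing moments shows that
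\[
\tfrac12(1-\langle R_up,p\rangle)=\sin^2\phi\,(1-\langle p,a\rangle^2)
\]
has law $\operatorname{Beta}(3,3)$, as it would if $R_up$ were uniform on $\mathbb S^6$. The law of $R_up$ is also invariant under the stabilizer $SU_3$ of $p$ in $G_2$, which is transitive on the unit sphere of $p^\perp$. So $R_up$ is uniform.
\end{proof}

Freely placed points integrate the unit ball of the $\operatorname L^2$-Sobolev space of order $\gamma>d/2$ with error $O(N^{-\gamma/d})$ \cite{GG}. Orbits with a free base point lose a power of $N$.

\begin{corollary}
Let $\kappa=1$ and $\gamma>d/2$, and let $\eta$ be as in Theorem~\ref{thm:design}. For any weighted set of $N$ isometries, the worst-case integration error of the orbit on this Sobolev ball has root mean square over the base point at least $c_\gamma N^{-(2\gamma+\eta)/(2d+2\eta)}$. This exponent is strictly smaller than $\gamma/d$.
\end{corollary}

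\begin{proof}
Take $t=CN^{1/(d+\eta)}$ with $C$ large. Then \eqref{eq:LP} gives $\int e_t^2\,d\sigma\ge t^{-\eta}$. The Sobolev error at $p$ is at least $(1+t^2)^{-\gamma/2}e_t(\mu,p)$.
\end{proof}

\section{Conclusions}

The Euler characteristic and the order of the fundamental group determine the least rate of close pairs that orbits can have, relative to random points. When $\M$ is simply connected with nonzero Euler characteristic, orbits can do no better than random points. For $N=o(\epsilon^{-d-\eta})$, words in $\log_2N$ Haar-random isometries then already have asymptotically the least possible mean square heat kernel error. No other choice of isometries or weights improves the leading constant.

Three matters are not settled here. The general exponent $\eta$ is not explicit. The order of $N(t,0)$ is found only for $\mathbb S^2$ and $\mathbb S^6$ among the spaces with $\kappa=1$. When $\kappa<1$, the constants in Theorems~\ref{thm:pairs} and~\ref{thm:heat} are shown to be sharp only by letting the scale tend to zero with $N$ fixed. In particular, we do not know whether $N(t,0)\asymp t^d$ on $\mathbb S^5$ or on the real projective plane.

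\end{document}
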